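\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\vx}{\mathbf{x}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mD}{\mathbf{\Delta}}
\newcommand{\hR}{\widehat{\mathbf{R}}}
\newcommand{\hS}{\widehat{\mathbf{S}}}
\newcommand{\hK}{\widehat{\mathbf{K}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rmin}{\rho_{\min}}
\newcommand{\Exp}{\operatorname{E}}
\newcommand{\PR}{\operatorname{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}

\title{A Short Proof of Graph Recovery for the\\ Time Series Graphical LASSO}
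\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Jung, Hannak and
G\"ortz that the thresholded graphical LASSO recovers the conditional
independence graph of a stationary Gaussian time series. The theorem is
obtained with its original constants. We replace one diagonal block of the
estimate by the true block, discard the entries coupling it to the rest, and
compare objective values. A single Taylor expansion then bounds every entry
of the error. The probabilistic part is a scalar Chernoff bound. No cone
argument is needed, and the compatibility condition serves only to check
that the prescribed regularization parameter is small. The same proof shows
that the sample size need only be linear in the maximum number of edges of a
connected component.
\end{abstract}

\section{Introduction}

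Graphical model selection for a stationary time series asks which pairs of
its $p$ components are dependent given all the others. These pairs form the
conditional independence graph (CIG), which is to be found from $N$
consecutive samples, with $N$ possibly much smaller than $p$.

Jung, Hannak and G\"ortz \cite{JHG} introduced a frequency domain graphical
LASSO (gLASSO) for this task and gave a sample size sufficient for exact
recovery \cite[Prop.~III.2]{JHG}. Their proof first confines the estimation
error to a cone. It then bounds the curvature of the likelihood through the
eigenvalues of a whitened error, and applies a compatibility condition on the
cone to obtain an $\ell_1$ bound. A tail bound for the spectrum estimator is
imported from \cite{Jung}.

Later analyses concern related estimators. Frobenius norm rates are given in
\cite{Tugnait}, while \cite{Deb,WSZ} obtain support recovery along the lines
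of \cite{Ravikumar}, which requires an irrepresentability condition. The
simplest related argument we know is the one for i.i.d.\ samples in
\cite{Rothman}, which is combined with thresholding in \cite{WangAllen}. It
expands the objective around the true precision matrix. For a graph with $s$
edges this gives an error proportional to $\sqrt{p+s}$, since the whole
diagonal contributes. The term $p$ is removed in \cite{Rothman,Jankova} by
passing to a normalized estimator with an unpenalized diagonal. The estimator
of \cite{JHG} has neither feature.

In this paper, we prove the theorem of \cite{JHG} by expanding around a
different point, which equals the truth on one connected component of the CIG
and equals the estimate on the remaining nodes. The remaining nodes then drop
out of the calculation. One inequality thus replaces the cone, the whitening
and the $\ell_1$ bound. We also prove the required tail bound, in a few
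lines, by treating each lag separately.

Several ingredients are known. The Taylor expansion follows \cite{Rothman},
and the use of a spectral norm constraint to obtain strong convexity appears
in \cite{LohWainwright}. The comparison point is suggested by the block
decomposition of gLASSO solutions \cite{WFS,MazumderHastie,Danaher,Tan},
although we neither use nor prove such a decomposition. Bounding Gaussian
quadratic forms through the spectral density is the method of
\cite{Jung,BasuMichailidis}, and the chi-square computation is classical
(cf.\ \cite{LaurentMassart}). Our contribution is the choice of comparison
point, together with the observation that the compatibility condition need
only be evaluated at one fixed matrix.

\emph{Notation.}
Let $[F]:=\{1,\ldots,F\}$ and $\|\mX\|_\infty:=\max_{k,l}|X_{k,l}|$. We write
$\mX\preceq\mY$ if $\mY-\mX$ is positive semidefinite. For sequences
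$\mX=(\mX[f])_{f\in[F]}$ and $\mY$ of Hermitian $p\times p$ matrices, put
\begin{align*}
\|X_{k,l}\|^2&:=\frac1F\sum_{f}|X_{k,l}[f]|^2,\\
\langle\mX,\mY\rangle&:=\frac1F\sum_{f}\tr\{\mX[f]\mY[f]\},
\end{align*}
as well as $\|\mX\|_1:=\sum_{k,l}\|X_{k,l}\|$ and
$\|\mX\|_{\rm F}^2:=\sum_{k,l}\|X_{k,l}\|^2$. The sequence $\mX_{\cS}$ agrees
with $\mX$ at the positions in $\cS\subseteq[p]\times[p]$ and is zero
elsewhere.

\section{Problem Formulation}

We work in the setting of \cite{JHG}. Let $\vx[n]\in\mathbb{R}^p$,
$n\in\mathbb{Z}$, be a zero-mean stationary Gaussian process whose
autocorrelation function (ACF) $\mR[m]:=\Exp\{\vx[m]\vx^T[0]\}$ is absolutely
summable. Its spectral density matrix (SDM)
$\mS(\theta):=\sum_m\mR[m]e^{-j2\pi m\theta}$ is assumed to satisfy
\begin{equation}\label{eq:eig}
\mI\preceq\mS(\theta)\preceq U\mI\quad\text{for all }\theta\in[0,1).
\end{equation}
For $f\in[F]$, let $\theta_f:=(f-1)/F$, $\mS[f]:=\mS(\theta_f)$ and
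$\mK[f]:=\mS[f]^{-1}$.

The CIG is a simple graph on $[p]$ with edge set $\cE$. Two distinct nodes
$k,l$ are non-adjacent exactly when the $(k,l)$ entry of $\mS(\theta)^{-1}$
vanishes for all $\theta$ \cite{Dahlhaus}. In particular,
\begin{equation}\label{eq:zero}
\|K_{k,l}\|=0\quad\text{if }k\ne l\text{ and }\{k,l\}\notin\cE.
\end{equation}
This description of the CIG is the only cited result that we use. The three
assumptions of \cite{JHG} read as follows.

\begin{assumption}\label{as:rho}
Every edge $\{k,l\}\in\cE$ satisfies $\|K_{k,l}\|\ge\rmin$, where $\rmin>0$
is known.
\end{assumption}

\begin{assumption}\label{as:sparse}
The CIG has at most $s$ edges.
\end{assumption}

\begin{assumption}\label{as:compat}
For the index set $\cS\subseteq[p]\times[p]$ of the CIG and a constant
$\phi>0$, every Hermitian sequence $\mX$ with
$\|\mX_{\cS^c}\|_1\le3\|\mX_{\cS}\|_1$ obeys
\begin{multline}\label{eq:compat}
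\frac1F\sum_f\vect\{\mX[f]\}^H\big(\bar{\mS}[f]\otimes\mS[f]\big)
\vect\{\mX[f]\}\\ \ge(\phi/s)\|\mX_{\cS}\|_1^2 .
\end{multline}
\end{assumption}

The bar denotes complex conjugation. In \cite{JHG}, the set $\cS$ is
introduced as indexing the edges, which are taken to exist when the minimum
edge strength is defined. In the proof there, $\cS$ is the support of $\mK$,
diagonal included. We cover both readings: $\cS$ may be any nonempty set that
contains $(k,l)$ or $(l,k)$ for each edge $\{k,l\}$.

\section{Graphical LASSO for Time Series}

\subsection{The Estimator}

For $0\le m<N$, let
\[
\hR[m]:=\frac1N\sum_{n=m+1}^N\vx[n]\vx^T[n-m]
\]
and $\hR[-m]:=\hR[m]^T$. The Blackman--Tukey estimate of the SDM is
\[
\hS[f]:=\sum_{|m|<N}w[m]\hR[m]e^{-j2\pi m\theta_f}.
\]
The window $w$ is only required to make $\hS[f]$ Hermitian, as any real even
window does. We write $\|w\|_1:=\sum_m|w[m]|$. The bias of $\hS$ is measured
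by the ACF moment
\begin{equation}\label{eq:mu}
\mu:=\sum_{m\in\mathbb{Z}}h_1[m]\,\|\mR[m]\|_\infty ,
\end{equation}
denoted $\mu_x^{(h_1)}$ in \cite{JHG}. Here
$h_1[m]:=|1-w[m](1-|m|/N)|$ for $|m|<N$, and $h_1[m]:=1$ otherwise.

Let $A\{\mX\}:=(1/F)\sum_f\log\det\mX[f]$. Given $\lambda>0$, the gLASSO
estimate $\hK$ minimizes
\begin{equation}\label{eq:glasso}
J(\mX):=-A\{\mX\}+\langle\hS,\mX\rangle+\lambda\|\mX\|_1
\end{equation}
over the convex set
\[
\cC:=\{\mX:\ \mathbf{0}\prec\mX[f]\preceq\mI\text{ for all }f\in[F]\}.
\]
A minimizer exists because $\cC$ is bounded and the continuous function $J$
tends to infinity as some $\mX[f]$ becomes singular. By \eqref{eq:eig}, we
have $\mK\in\cC$. The estimated edge set is
\[
\widehat{\cE}(\eta):=\big\{\{k,l\}:\ k\ne l,\
\|\widehat K_{k,l}\|\ge\eta\big\}.
\]

\subsection{Performance Analysis}

Let $q\ge1$ be such that no connected component of the CIG has more than $q$
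edges, and let
\[
\varepsilon:=\max_{f\in[F]}\|\hS[f]-\mS[f]\|_\infty .
\]
We show that (i) all entries of $\hK$ are accurate if
$\varepsilon\le\lambda$, and (ii) this event is likely.

\emph{Upper bounding the entrywise error.}
Suppose $\varepsilon\le\lambda$. Let $\cV$ be the node set of a connected
component, and list its nodes first. By \eqref{eq:zero}, the matrix $\mK[f]$
is block diagonal with respect to $(\cV,\cV^c)$, and hence so is $\mS[f]$.
Define
\begin{equation}\label{eq:B}
\mB[f]:=\begin{pmatrix}\mK_{\cV,\cV}[f]&\mathbf{0}\\
\mathbf{0}&\hK_{\cV^c,\cV^c}[f]\end{pmatrix}
\end{equation}
and $\mD:=\hK-\mB$. (If $\cV=[p]$, then $\mB=\mK$.) Both blocks are principal
submatrices of members of $\cC$, so $\mB\in\cC$. The matrices $\mB[f]^{-1}$
and $\mS[f]$ differ only in the lower right block, where $\mD[f]$ vanishes.
Thus $g(t):=-A\{\mB+t\mD\}$, $t\in[0,1]$, satisfies
\[
g'(0)=-\langle\mB^{-1},\mD\rangle=-\langle\mS,\mD\rangle .
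\]
Moreover, with $\mathbf{M}:=\mB+t\mD\in\cC$,
\[
g''(t)=\frac1F\sum_f\tr\big\{(\mathbf{M}[f]^{-1}\mD[f])^2\big\}
\ge\|\mD\|_{\rm F}^2 .
\]
Indeed, in an orthonormal eigenbasis of $\mathbf{M}[f]$, the trace is the sum
of the squared moduli of the entries of $\mD[f]$, each divided by a product
of two eigenvalues from $(0,1]$.

Optimality of $\hK$ and Taylor's theorem now give
\begin{align*}
0&\ge J(\hK)-J(\mB)\\
&\ge\tfrac12\|\mD\|_{\rm F}^2+\langle\hS-\mS,\mD\rangle
+\lambda\big(\|\hK\|_1-\|\mB\|_1\big).
\end{align*}
Since $|\langle\hS-\mS,\mD\rangle|\le\varepsilon\|\mD\|_1\le\lambda\|\mD\|_1$,
we obtain
\begin{equation}\label{eq:basic}
\tfrac12\|\mD\|_{\rm F}^2\le\lambda\sum_{k,l}
\big(\|\Delta_{k,l}\|+\|B_{k,l}\|-\|\widehat K_{k,l}\|\big).
\end{equation}
Each summand is at most $2\|\Delta_{k,l}\|$, and it is zero if either of the
sequences $\Delta_{k,l}$, $B_{k,l}$ is zero. This leaves only the diagonal
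positions and the edges within $\cV$. As the component is connected, these
are at most $(q+1)+2q\le4q$ positions. By the Cauchy--Schwarz inequality, the
right side of \eqref{eq:basic} is at most $4\lambda\sqrt q\,\|\mD\|_{\rm F}$,
so $\|\mD\|_{\rm F}\le8\lambda\sqrt q$. The rows of $\mD$ indexed by $\cV$
are those of $\hK-\mK$, and the component was arbitrary. Therefore
\begin{equation}\label{eq:entry}
\varepsilon\le\lambda\ \Longrightarrow\
\max_{k,l}\|\widehat K_{k,l}-K_{k,l}\|\le8\lambda\sqrt q .
\end{equation}

\emph{Bounding the error of the SDM estimate.}
Suppose $\lambda\le1$ and $\mu\le\lambda/2$, and put
$\nu:=\lambda/(2\|w\|_1)$. Since $\mR[0]\succeq\mI$, the term $m=0$ of
\eqref{eq:mu} gives $|1-w[0]|\le1/2$. Hence $\|w\|_1\ge1/2$ and $\nu\le1$.
From $\Exp\hR[m]=(1-|m|/N)\mR[m]$ and the triangle inequality,
\begin{equation}\label{eq:lag}
\varepsilon\le\mu+\|w\|_1\max_{0\le m<N}\|\hR[m]-\Exp\hR[m]\|_\infty .
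\end{equation}
So $\varepsilon\le\lambda$ unless one of the $Np^2$ entries
$\widehat R_{k,l}[m]$ deviates from its mean by more than $\nu$.

Fix $k,l,m$, and let $\mathbf{y}$ list the at most $2N$ observed samples of
the components $k$ and $l$. Its covariance satisfies
$\mathbf{C}\preceq U\mI$. To see this, take $\mathbf{a}_n\in\mathbb{R}^p$ and
$\mathbf{a}(\theta):=\sum_{n=1}^N\mathbf{a}_ne^{-j2\pi n\theta}$. By
\eqref{eq:eig} and Parseval's identity, $\sum_n\mathbf{a}_n^T\vx[n]$ has
variance
\[
\int_0^1\mathbf{a}(\theta)^H\mS(\theta)\mathbf{a}(\theta)\,d\theta
\le U\sum_n\|\mathbf{a}_n\|_2^2 .
\]
Write $\mathbf{y}=\mathbf{C}^{1/2}\mathbf{z}$ with $\mathbf{z}$ standard
normal. Then $N\widehat R_{k,l}[m]$ is a real quadratic form in $\mathbf{z}$.
By $|ab|\le(a^2+b^2)/2$, its modulus is at most
$\|\mathbf{y}\|_2^2\le U\|\mathbf{z}\|_2^2$. Diagonalizing the form yields
\[
Z:=N\big(\widehat R_{k,l}[m]-\Exp\widehat R_{k,l}[m]\big)
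=\sum_r\sigma_r(\xi_r^2-1),
\]
with at most $2N$ independent standard normal variables $\xi_r$ and with
$|\sigma_r|\le U$. For $|u|\le1/4$, the logarithmic series gives
\[
\log\Exp e^{u(\xi_r^2-1)}=-u-\tfrac12\log(1-2u)\le2u^2 .
\]
Take $\tau:=\nu/(8U^2)$, so that $|\tau\sigma_r|\le1/8$. Markov's inequality
for $e^{\pm\tau Z}$ shows that, for either sign,
\[
\PR\{\pm Z\ge N\nu\}\le e^{-\tau N\nu+4N\tau^2U^2}=e^{-N\nu^2/(16U^2)} .
\]
A union bound over both signs and all $k,l,m$ results in
\begin{equation}\label{eq:tail}
\PR\{\varepsilon>\lambda\}\le
2Np^2\exp\Big(-\frac{N\lambda^2}{64U^2\|w\|_1^2}\Big).
\end{equation}

\emph{The main result.}
The bounds \eqref{eq:entry} and \eqref{eq:tail} combine to a recovery
guarantee for a whole range of $\lambda$.

\begin{proposition}\label{prop:general}
Let the Gaussian process $\vx[n]$ satisfy \eqref{eq:eig} and
Assumption~\ref{as:rho}, let each connected component of its CIG have at most
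$q$ edges, where $q\ge1$, and let $\delta\in(0,1)$. If $\lambda>0$ and
\begin{gather}
2\mu\le\lambda<\rmin/(16\sqrt q),\label{eq:range}\\
N\ge64\,U^2\lambda^{-2}\|w\|_1^2\log(2Np^2/\delta),\label{eq:N}
\end{gather}
then $\PR\{\widehat{\cE}(\rmin/2)\ne\cE\}\le\delta$.
\end{proposition}

\begin{proof}
Entries of members of $\cC$ have modulus at most $1$. So if $\rmin>2$, both
edge sets are empty. Otherwise $\lambda\le1$, and \eqref{eq:tail} and
\eqref{eq:N} give $\varepsilon\le\lambda$ with probability at least
$1-\delta$. On this event, \eqref{eq:entry} and \eqref{eq:range} give
$\|\widehat K_{k,l}-K_{k,l}\|<\rmin/2$ for all $k,l$. Hence
$\|\widehat K_{k,l}\|$ lies above $\rmin/2$ for edges, by
Assumption~\ref{as:rho}, and below it for non-edges, by \eqref{eq:zero}.
\end{proof}

The theorem of Jung, Hannak and G\"ortz is a special case.

\begin{proposition}[{\cite[Prop.~III.2]{JHG}}]\label{prop:JHG}
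Let the Gaussian process $\vx[n]$ satisfy \eqref{eq:eig} and
Assumptions~\ref{as:rho}--\ref{as:compat}, let $\delta\in(0,1)$, and use
\[
\lambda=\phi\rmin/\big(192\,s(2U+1)^2\big)
\]
in \eqref{eq:glasso}. If
\begin{align}
\mu&\le\phi\rmin/\big(384\,s(2U+1)^2\big),\label{eq:JHGmu}\\
N&\ge\frac{10^8(2U+1)^6s^2\|w\|_1^2}{\phi^2\rmin^2}
\log\frac{4Np^2}{\delta},\label{eq:JHGN}
\end{align}
then $\PR\{\widehat{\cE}(\rmin/2)\ne\cE\}\le\delta$.
\end{proposition}

\begin{proof}
Take $q:=|\cS|\ge\max\{|\cE|,1\}$. Let every $\mX[f]$ be the symmetric matrix
with ones at the positions in $\cS$ and their transposes, and zeros
elsewhere. Then $\|\mX_{\cS^c}\|_1\le q=\|\mX_{\cS}\|_1$ and
$\|\mX\|_{\rm F}^2\le2q$. Since $\bar{\mS}[f]\otimes\mS[f]\preceq U^2\mI$,
inequality \eqref{eq:compat} gives $(\phi/s)q^2\le2U^2q$, that is,
\begin{equation}\label{eq:phi}
\phi/s\le2U^2/|\cS| .
\end{equation}
Consequently $\lambda\le\rmin/(384q)$. As \eqref{eq:JHGmu} says
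$2\mu\le\lambda$, condition \eqref{eq:range} holds. In terms of $\lambda$,
condition \eqref{eq:JHGN} reads
\[
N\ge\frac{10^8}{192^2}(2U+1)^2\lambda^{-2}\|w\|_1^2\log\frac{4Np^2}{\delta}.
\]
This implies \eqref{eq:N}, because $10^8/192^2>64$. Now apply
Proposition~\ref{prop:general}.
\end{proof}

It matters for the constants that \eqref{eq:entry} tolerates
$\varepsilon\le\lambda$. The argument in \cite{JHG} asks for
$\varepsilon\le\lambda/2$, and the bias permitted by \eqref{eq:JHGmu} may use
up all of that allowance. Here, $\lambda/2$ remains for the random
fluctuation.

The shorter proof also gives a better scaling. With
$\lambda=\rmin/(17\sqrt q)$, Proposition~\ref{prop:general} guarantees
recovery as soon as $\mu\le\rmin/(34\sqrt q)$ and
\[
N\ge2\cdot10^4\,U^2q\,\rmin^{-2}\|w\|_1^2\log(2Np^2/\delta).
\]
This requirement involves no compatibility constant, and it is linear in the
maximum number of edges of a connected component. By \eqref{eq:phi}, the
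requirement \eqref{eq:JHGN} is at least quadratic in the total number of
edges, for every admissible $\phi$.

\end{document}
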